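# The sample complexity of learning joint causal effects from single-variable interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

In several classes of models with hidden confounding, the effect of intervening on $d$ treatments at once is identifiable from experiments that each randomize one treatment. For nonlinear additive noise models, the number of samples this takes has not been known. We determine the minimax risk, up to absolute constants, when the outcome noise is additive and the confounding and treatment mechanisms are arbitrary. With $N$ candidate response functions and $n$ samples per experiment, it is $\min\{1,\kappa\prod_{k<d}(1+\rho_k)\log N/n\}$, where $\kappa$ and $\rho_k$ measure overlap with the jointly randomized experiment. When the treatment mechanisms are additive and known, the cost is instead governed by the relaxation time of the Gibbs sampler for the hidden noise. When they are unknown, polynomially many samples suffice for Gaussian noise, whereas a mixture of two Gaussians can require exponentially many.

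## 1 Introduction

The joint effect of treatments $X_1,\dots,X_d$ on an outcome $Y$ is the function $E[Y\mid do(X_1=x_1,\dots,X_d=x_d)]$ [Pearl 2009]. If all treatments are randomized together, estimating it is a regression problem. Often only one treatment can be randomized at a time, while the others react to it and to hidden variables. Recovering the joint effect from such data is a case of intervention generalization [Bravo-Hermsdorff et al. 2023].

Some restriction on the model is necessary, and several sufficient ones are known. Linearity is one [Hyttinen et al. 2012]. The closest work to ours is [Saengkyongam and Silva 2020]. It proves identifiability for nonlinear models with additive, jointly Gaussian noise, proposes a pooled maximum likelihood estimator, and leaves non-Gaussian noise and discrete treatments for future work. Other designs for Gaussian models are studied in [Jeunen et al. 2022; Elahi et al. 2024]. Outcomes that are sums of separate treatment terms are studied in [Kekić et al. 2025]. These nonlinear identification results concern exact distributions, and the accuracy of the estimators is assessed by simulation. To our knowledge, neither a convergence rate nor a sample size lower bound is known for them.

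General estimation methods do not answer the question. The estimators of [Jung et al. 2023] need graphical conditions that fail under unrestricted confounding. Each randomized treatment is an instrument, so nonparametric instrumental regression applies [Newey and Powell 2003; Dikkala et al. 2020]. However, its rates depend on a measure of ill-posedness, which is the quantity that has to be determined here.

In this paper we prove three results.

1. For arbitrary treatment mechanisms and confounding, we give matching upper and lower bounds on the minimax risk. The constants do not depend on $d$ or on the overlap. The upper bound also covers discrete treatments.
2. For known additive treatment mechanisms, we show that the difficulty of each individual noise distribution is given by its Gibbs relaxation time, up to a one-dimensional overlap constant.
3. For unknown additive treatment mechanisms and strongly log-concave noise, we give a finite-sample guarantee for pooled maximum likelihood. It is polynomial in $d$ for the model of Saengkyongam and Silva with bounded mechanisms and well-conditioned covariance.

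Several of our tools are established. Centering by a conditional expectation goes back to [Robinson 1988]. Subtracting the effects of later treatments first is the device of g-estimation [Robins 1994]. Summing successive regressions on residuals, fitted by an arbitrary learner, is used for joint continuous interventions in [Kitazawa 2022]. Our selection rule follows [Birgé 1983; Dikkala et al. 2020].

Section 2 fixes the model. Section 3 states the theorems and the algorithms. Section 4 gives examples and limitations, and Section 5 concludes. All proofs are in the appendix.

## 2 Notation and Definitions

Let $d\ge2$. We write $X=(X_1,\dots,X_d)$ and $X_{<k}=(X_1,\dots,X_{k-1})$, and define $X_{\le k}$ and $X_{>k}$ likewise. The treatments are listed in a known causal order. A *model* is

$$X_k=G_k(X_{<k},W),\qquad Y=f(X)+U_Y. \tag{1}$$

Here $W$ is an arbitrary hidden random element, the $G_k$ are measurable, and $U_Y$ is a function of $W$ with mean zero. Thus $f(x)=E[Y\mid do(X=x)]$. We assume $|f|\le1$. We also assume $|U_Y|\le1$, except in Theorem 3, Corollary 3 and Proposition 1.

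Let $\nu$ be a known distribution on $\mathbb R$. In *experiment $k$*, the equation of $X_k$ is replaced by a draw from $\nu$ independent of $W$. The resulting law and expectation are $P_k$ and $E_k$. Those without intervention are $P_0$ and $E_0$. The data are $n$ independent observations of $(X,Y)$ from each of $P_0,\dots,P_d$. A *class* $\mathcal F$ is a known set of functions bounded by $1$.

Joint randomization would draw $X$ from $\mu=\nu^{\otimes d}$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$. For bounded $h$ and $1\le k\le d$, put

$$M_kh(x_{\le k})=\int h(x)\,d\nu^{\otimes(d-k)}(x_{>k}),\qquad M_0h=0,\qquad D_k=M_k-M_{k-1}.$$

The $D_k$ are mutually orthogonal projections of $L^2(\mu)$ whose sum is the identity. Finally, $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and $c,C$ denote positive absolute constants.

## 3 Main Theorem

### 3.1 Overlap and relaxation time

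The first definition compares the available experiments with joint randomization.

**Definition 1 (Overlap).** Let $\kappa\ge1$ and $\rho=(\rho_1,\dots,\rho_{d-1})\in[0,\infty)^{d-1}$. A model has *$(\kappa,\rho)$-overlap* if the following hold.

1. $\nu^{\otimes(d-1)}\le\kappa\,P_0(X_{<d}\in\cdot)$.
2. For each $1\le k<d$, $P_k$-almost surely,
$$\chi^2\big(P_k(X_{>k}\in\cdot\mid X_{\le k})\,\big\|\,\nu^{\otimes(d-k)}\big)\le\rho_k.$$

We set $\rho_d=0$ and $\Gamma=\prod_{k<d}(1+\rho_k)$.

Both conditions involve only the observed treatments. They place no limit on the dependence between $U_Y$ and $X$.

The second definition concerns a smaller class of models.

**Definition 2 (Additive treatments).** A model has *additive treatments* if $X_k=g_k(X_{<k})+U_k$ for every $k$, where the joint law of $(U_1,\dots,U_d,U_Y)$ is arbitrary. Let $R_k=(U_j)_{j\le d,\,j\ne k}$, and let $q_k(\cdot\mid R_k)$ be the conditional law of $X_k$ given $R_k$ under $P_0$. Define

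$$\mathcal D(h)=\sum_{k=1}^dE_0\operatorname{Var}_0\big(h(X)\mid R_k\big),\qquad \tau=\sup_h\frac{\operatorname{Var}_0(h)}{\mathcal D(h)},$$

where $h$ ranges over bounded functions of positive variance. We say that $\nu$ has *$(B,\zeta)$-coverage* if, for every $k$, there is a set $A_k$ with $P_0(X_k\notin A_k)\le\zeta$ and $q_k(\cdot\cap A_k\mid R_k)\le B\nu$ almost surely.

Under $P_0$, the vectors $X$ and $(U_1,\dots,U_d)$ determine each other. Hence $d\tau$ is the inverse spectral gap of the random-scan Gibbs sampler for the treatment noise.

### 3.2 Main theorem

Define the minimax risk

$$\mathfrak R(n,N,\kappa,\rho)=\sup_{|\mathcal F|\le N}\ \inf_{\hat f}\ \sup\ E\|\hat f-f\|^2,$$

where the inner supremum is over models (1) with $(\kappa,\rho)$-overlap and $f\in\mathcal F$. Joint randomization gives a risk of order $\log N/n$. The next theorem shows that single-variable experiments cost a further factor $\kappa\Gamma$.

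**Theorem 1.** Let $\nu$ be uniform on $[0,1]$. For all $d\ge2$, $N\ge2$, $n\ge1$, $\kappa$ and $\rho$,

$$c\min\Big\{1,\frac{\kappa\Gamma\log N}{n}\Big\}\le\mathfrak R(n,N,\kappa,\rho)\le C\min\Big\{1,\frac{\kappa\Gamma\log N}{n}\Big\}. \tag{2}$$

The lower bound holds even if the laws of $(X,Y)$ under $P_0,\dots,P_{d-1}$ are revealed exactly.

Moreover, let $\nu$ be arbitrary and $|\mathcal F|\le N$. If the model has $(\kappa,\rho)$-overlap and $f$ is within $\eta$ of $\mathcal F$ in the supremum norm, then Algorithm 1 with the instruments (6) satisfies

$$E\|\hat f-f\|^2\le C\kappa\Gamma\Big(\frac{\log N}{n}+d\eta^2\Big). \tag{3}$$

For smooth response functions, the rate in $n$ is therefore that of joint randomization. Neither the confounding nor the treatment mechanisms need to be smooth.

**Corollary 1.** Let $\nu$ be uniform on $[0,1]$, and fix $d$, $\kappa$, $\rho$ and $s>0$. Over models with $(\kappa,\rho)$-overlap and $f$ in the unit ball of the Hölder space $C^s([0,1]^d)$, the minimax risk is of order $n^{-2s/(2s+d)}$.

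The same factor controls a method that uses only $d$ calls to a regression algorithm.

**Corollary 2.** Assume $(\kappa,\rho)$-overlap. In Algorithm 2, let $m_k=E_k[Y-\sum_{l>k}\hat b_l(X)\mid X_{\le k}]$ be the target of the $k$-th regression, with the $\hat b_l$ held fixed. Then

$$\|\hat f-f\|^2\le4\kappa\Gamma\sum_{k=1}^dE_k(\hat m_k-m_k)^2. \tag{4}$$

We now turn to additive treatments. Here we use the loss $\operatorname{Var}_0(\hat f-f)$. It is half the mean squared error of the contrast $f(x)-f(x')$ between two joint interventions drawn independently from the natural treatment law. The remaining additive constant is determined by $E_0Y=E_0f(X)$.

**Theorem 2.** Fix known mechanisms $g_1,\dots,g_d$ and a law of $(U_1,\dots,U_d)$ such that $\nu/B\le q_k(\cdot\mid R_k)\le B\nu$ for every $k$. Let

$$\mathfrak R_0(n,N)=\sup_{|\mathcal F|\le N}\ \inf_{\hat f}\ \sup\ E\operatorname{Var}_0(\hat f-f),$$

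where the inner supremum is over $f\in\mathcal F$ and all admissible outcome noises $U_Y$. Then, for $N\ge2$,

$$\mathfrak R_0(n,N)\le\frac{CB\tau\log N}{n},\qquad \liminf_{n\to\infty}n\,\mathfrak R_0(n,2)\ge\frac{c\,\tau}{B}.$$

The upper bound is attained by Algorithm 1 with the instruments (7), which do not depend on the noise law.

This includes treatments that do not cause one another, for which $g_k=0$. When the $g_k$ are unknown, their estimation errors could accumulate along the causal order. Log-concavity prevents this.

**Theorem 3.** Let $\mathcal M$ be a set of $N$ models with additive treatments that contains the true one. Suppose that in each of them $(U_1,\dots,U_d,U_Y)$ has a positive density $q$ with $\alpha I\preceq-\nabla^2\log q\preceq\beta I$, where $\alpha>0$. Suppose that $\nu$ has $(B,\zeta)$-coverage in the true model. Let $\hat f$ be the response function of a model in $\mathcal M$ that maximizes the pooled likelihood of experiments $1,\dots,d$. Then, with probability at least $1-\delta$,

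$$\operatorname{Var}_0(\hat f-f)\le\frac{16\beta}{\alpha}\Big[B\Big(4+\frac1\alpha\Big)\frac{\log(N/\delta)}{n}+d\zeta\Big]. \tag{5}$$

**Corollary 3.** Suppose that the treatments are additive and the noise is centered Gaussian, with an unknown covariance whose eigenvalues lie in $[1/\beta,1/\alpha]$. Let each of $g_1,\dots,g_d,f$ belong to a class of size at most $N$. Let $\nu$ be uniform on $[-A,A]$, where $A=1+\sqrt{2\log(2dn)/\alpha}$. Then pooled maximum likelihood over a finite net of covariances satisfies, with probability at least $1-\delta$,

$$\operatorname{Var}_0(\hat f-f)\le C_{\alpha,\beta}\sqrt{\log(dn)}\;\frac{d\log N+d^2\log(dn/\delta)}{n}.$$

### 3.3 Algorithms

Algorithm 1 checks whether the residual of a candidate is correlated with functions $\psi_k^h$, which we call instruments. Here $h$ is the difference of two candidates.

For Theorem 1, define two nonnegative functions of $x_{<k}$ by

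$$s_k^2=\int(D_kh)^2\,d\nu(x_k),\qquad r_k^2=\int(h-M_kh)^2\,d\nu(x_k)\cdots d\nu(x_d).$$

The first measures the part of $h$ that experiment $k$ is meant to detect. The later treatments can mask at most $\sqrt{\rho_k}\,r_k$ of it. We keep what is left:

$$\psi_k^h=\Big(1-\frac{\sqrt{\rho_k}\,r_k}{s_k}\Big)_+D_kh, \tag{6}$$

with $\psi_k^h=0$ where $s_k=0$.

For Theorem 2, note that $X$ is the same function of $(X_k,R_k)$ under $P_0$ and under $P_k$. We may therefore write $h(X)=h(X_k,R_k)$ and use

$$\psi_k^h=h(X_k,R_k)-\int h(t,R_k)\,d\nu(t). \tag{7}$$

This can be computed from $X$ when the $g_j$ are known.

**Algorithm 1 (Selection by residual checks).** The input is a finite class $\mathcal F$ and the samples $(X^{k,i},Y^{k,i})_{i\le n}$ from experiments $k=1,\dots,d$.

1. For each $f_1,f_2\in\mathcal F$, put $h=f_2-f_1$ and compute
$$T(f_1,f_2)=\frac1n\sum_{k=1}^d\sum_{i=1}^n\Big[\big(Y^{k,i}-f_1(X^{k,i})\big)\psi_k^h(X^{k,i})-\tfrac12\psi_k^h(X^{k,i})^2\Big].$$
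2. Return a minimizer $\hat f$ of $f_1\mapsto\max_{f_2}T(f_1,f_2)$.

**Algorithm 2 (Backward regression on residuals).** The input is the same samples and any regression algorithm with bounded output.

1. For $k=d,d-1,\dots,1$, regress $Y-\sum_{l>k}\hat b_l(X)$ on $X_{\le k}$ in experiment $k$. Call the fit $\hat m_k$, and set $\hat b_k=D_k\hat m_k$.
2. Return $\hat f=\sum_k\hat b_k$.

Neither algorithm uses observational data. Algorithm 2 needs neither $\kappa$ nor $\rho$.

## 4 Examples and Discussion

Take $\kappa=1$ and $\rho_k=0.1$ in Theorem 1. In the models used for the lower bound, the natural treatments are independent and uniform. In every experiment their law is within $\chi^2$-divergence $0.1$ of joint randomization. Even so, a small constant risk requires $n$ of order $1.1^{d-1}\log N$. In general, the cost relative to joint randomization is polynomial in $d$ exactly when $\log\kappa+\sum_k\log(1+\rho_k)=O(\log d)$.

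Theorem 2 turns results on Markov chains into sample size bounds. Let the treatments be signs with $g_k=0$ and the Curie–Weiss law at a fixed inverse temperature $b$. Let $\nu$ be uniform on the two signs, so that $B=e^{2b}$ is admissible. By [Ding et al. 2009], $\tau$ is bounded for $b<1$, of order $\sqrt d$ for $b=1$, and exponential in $d$ for $b>1$. The asymptotic cost of learning joint effects has the same three regimes.

Corollary 3 fails as soon as the noise is a mixture of two Gaussians. Let $d\ge7$ be odd, let $Z$ be a uniform sign, and let $\varepsilon_1,\dots,\varepsilon_d,\varepsilon_Y$ be standard Gaussian, all independent. Set $X_k=Z+\varepsilon_k$, and consider the two outcome equations

$$Y=Z+\varepsilon_Y\qquad\text{and}\qquad Y=\operatorname{sign}\Big(\sum_k\operatorname{sign}X_k\Big)+\varepsilon_Y. \tag{8}$$

In the first, the treatments have no effect. In the second, their majority vote determines the mean outcome.

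**Proposition 1.** Suppose that a procedure observes at most $e^{d/18}/2$ units. For each unit it may adaptively set up to $d/6$ treatments to arbitrary values. Then $E\operatorname{Var}_0(\hat f-f)\ge1/16$ in one of the models (8).

The treatments here nearly reveal the confounder, a difficulty noted for observational studies in [D'Amour 2019].

The results have limits. The causal order is known throughout. Algorithm 1 enumerates the class, and we make no claim about its computational efficiency. The lower bounds of Theorems 1 and 2 are for a fixed randomization law $\nu$. The lower bound of Theorem 2 is asymptotic and does not contain the factor $\log N$. We do not know whether Theorem 2 extends to unknown $g_k$ under arbitrary noise.

## 5 Conclusion

With additive outcome noise and otherwise arbitrary confounding, replacing joint randomization by single-variable experiments multiplies the worst-case sample size per experiment by $\kappa\prod_k(1+\rho_k)$, up to absolute constants. With known additive treatment mechanisms, the Gibbs relaxation time of the noise takes the place of this factor. Gaussian noise is thus unnecessary for the optimal rate in $n$, but the shape of the noise can decide whether the dependence on $d$ is polynomial or exponential.

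## References

- Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Bravo-Hermsdorff, G., Watson, D., Yu, J., Zeitler, J. and Silva, R. (2023). Intervention generalization: a view from factor graph models. *NeurIPS*.
- D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding: counterexamples, impossibility, and alternatives. *AISTATS*.
- Dikkala, N., Lewis, G., Mackey, L. and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. *NeurIPS*.
- Ding, J., Lubetzky, E. and Peres, Y. (2009). The mixing time evolution of Glauber dynamics for the mean-field Ising model. *Comm. Math. Phys.* 289.
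- Elahi, M. Q., Ghasemi, M. and Kocaoglu, M. (2024). Identification of average causal effects in confounded additive noise models. arXiv:2407.10014.
- Hyttinen, A., Eberhardt, F. and Hoyer, P. O. (2012). Learning linear cyclic causal models with latent variables. *JMLR* 13.
- Jeunen, O., Gilligan-Lee, C. M., Mehrotra, R. and Lalmas, M. (2022). Disentangling causal effects from sets of interventions in the presence of unobserved confounders. arXiv:2210.05446.
- Jung, Y., Tian, J. and Bareinboim, E. (2023). Estimating joint treatment effects by combining multiple experiments. *ICML*.
- Kekić, A., Garrido Mejia, S. H. and Schölkopf, B. (2025). Learning joint interventional effects from single-variable interventions in additive models. *ICML*. arXiv:2506.04945.
- Kitazawa, Y. (2022). Estimating the average causal effect of intervention in continuous variables using machine learning. arXiv:2203.03916.
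- Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- McCann, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* 128.
- Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.
- Pearl, J. (2009). *Causality*, 2nd ed. Cambridge University Press.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
- Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Comm. Statist. Theory Methods* 23.
- Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56.
- Saengkyongam, S. and Silva, R. (2020). Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. *UAI*. arXiv:2005.11528.
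- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

## A Proofs of the Theorems

We use the following known results.

**F1 (Bernstein's inequality)** [Boucheron et al. 2013]. Consider independent centered variables bounded by $b$, whose variances sum to at most $v$. Their sum exceeds $\sqrt{2vt}+bt/3$ in absolute value with probability at most $2e^{-t}$.

**F2 (Two-point bound)** [Tsybakov 2009]. Total variation is at most $\mathrm{Hel}$. The quantity $\mathrm{Hel}^2$ is subadditive over independent observations and does not increase under marginalization. Suppose that two data laws are within total variation $1/2$ and that their targets are at distance $2a$ in a seminorm. Then every estimator has expected squared error at least $a^2/4$ on average over the two.

**F3 (Gibbs sampling under log-concavity)** [Ascolani et al. 2024]. Let $q$ be a density on $\mathbb R^p$ with $\alpha I\preceq-\nabla^2\log q\preceq\beta I$. For every law $\lambda$,

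$$\frac1p\sum_j\mathrm{KL}(\lambda_{-j}\|q_{-j})\le\Big(1-\frac{\alpha}{\beta p}\Big)\mathrm{KL}(\lambda\|q),$$

where the subscript $-j$ denotes the marginal without coordinate $j$. Take $\lambda=(1+\epsilon h)q$ with $h$ bounded and centered, and let $\epsilon\to0$. This gives

$$\operatorname{Var}_q(h)\le\frac\beta\alpha\sum_jE\operatorname{Var}_q(h\mid U_{-j}).$$

In the lower bounds, $\xi$ denotes an independent variable with density $2\cos^2(\pi y)$ on $[-1/2,1/2]$. The square root of this density is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2$. Hence

$$\mathrm{Hel}^2(\xi+a,\ \xi+b)\le\pi^2(a-b)^2. \tag{9}$$

### A.1 Lemmas

The first lemma bounds the accumulation of error along the causal order.

**Lemma 1.** Let $\epsilon_k\ge0$, and suppose that $\|D_kh\|\le\epsilon_k+\sqrt{\rho_k}\,\|h-M_kh\|$ for all $k$. Then $\|h\|^2\le4\Gamma\sum_k\epsilon_k^2$.

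*Proof.* Put $v_k=\|h-M_{k-1}h\|^2$, $S_k=\sum_{l\ge k}\epsilon_l^2$ and $C_k=4\prod_{l=k}^{d-1}(1+\rho_l)-2$. Then $C_k\ge2$ and $C_k=(1+\rho_k)C_{k+1}+2\rho_k$.

We show $v_k\le C_kS_k$ by backward induction. The case $k=d$ holds because $v_d\le\epsilon_d^2$. For $k<d$, orthogonality gives $v_k=v_{k+1}+\|D_kh\|^2$. Therefore

$$\begin{aligned}
v_k&\le(1+\rho_k)C_{k+1}S_{k+1}+\epsilon_k^2+2\epsilon_k\sqrt{\rho_kC_{k+1}S_{k+1}}\\
&\le\big[(1+\rho_k)C_{k+1}+2\rho_k\big]S_{k+1}+\big(1+\tfrac12C_{k+1}\big)\epsilon_k^2\\
&\le C_kS_k.
\end{aligned}$$

The second line uses the inequality of arithmetic and geometric means. The third uses $1+C_{k+1}/2\le C_{k+1}\le C_k$. Taking $k=1$ gives the claim. ∎

For a family of instruments, write $Q(h)=\sum_{k=1}^dE_k(\psi_k^h)^2$. Call the family *valid* if, for all $k$ and all $|h|\le2$,

$$|\psi_k^h|\le4,\qquad E_k[U_Y\psi_k^h]=0,\qquad E_k[h\,\psi_k^h]\ge E_k(\psi_k^h)^2. \tag{10}$$

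**Lemma 2.** Under $(\kappa,\rho)$-overlap, the instruments (6) are valid, and $\|h\|^2\le4\kappa\Gamma\,Q(h)$.

*Proof.* Under $P_k$, the pair $(X_{<k},U_Y)$ has its observational law, and $X_k\sim\nu$ is independent of it. The first overlap condition therefore gives

$$\|\phi\|^2\le\kappa E_k\phi^2\quad\text{for every function }\phi(x_{\le k}). \tag{11}$$

Let $e_k=E_k[h-M_kh\mid X_{\le k}]$. The function $h-M_kh$ integrates to zero in $x_{>k}$. By Cauchy–Schwarz and the second overlap condition,

$$e_k^2\le\rho_k\int(h-M_kh)^2\,d\nu^{\otimes(d-k)},\qquad\text{so}\qquad\int e_k^2\,d\nu(x_k)\le\rho_kr_k^2. \tag{12}$$

Write $\psi_k^h=w_kD_kh$, where $w_k\in[0,1]$ depends only on $x_{<k}$. The bound $|\psi_k^h|\le4$ is immediate. For $k\ge2$ we have $\int\psi_k^h\,d\nu(x_k)=0$, so $\psi_k^h$ is orthogonal under $P_k$ to both $U_Y$ and $M_{k-1}h$. This also holds for $k=1$, because $U_Y$ is centered and independent of $X_1$, and $M_0h=0$.

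Let $a_k=w_ks_k=(s_k-\sqrt{\rho_k}\,r_k)_+$, so that $\int(\psi_k^h)^2d\nu(x_k)=a_k^2$. Decompose $h=M_{k-1}h+D_kh+(h-M_kh)$. By (12),

$$E_k[h\psi_k^h]=E_k\big[w_kD_kh\,(D_kh+e_k)\big]\ge E_k\big[w_ks_k(s_k-\sqrt{\rho_k}\,r_k)\big]=E_ka_k^2.$$

This proves (10).

Finally, $s_k\le a_k+\sqrt{\rho_k}\,r_k$ pointwise. Taking $L^2(\mu)$ norms gives $\|D_kh\|\le\|\psi_k^h\|+\sqrt{\rho_k}\,\|h-M_kh\|$. Lemma 1 and (11) give the last claim. ∎

**Lemma 3.** With additive treatments, the instruments (7) are valid. Under $(B,\zeta)$-coverage, they satisfy $\mathcal D(h)\le BQ(h)+16d\zeta$ for $|h|\le2$.

*Proof.* Under $P_k$, the variable $X_k\sim\nu$ is independent of $(R_k,U_Y)$. Thus $\psi_k^h=h-E_k[h\mid R_k,U_Y]$, which gives (10).

A conditional mean minimizes squared error, so $E_0\operatorname{Var}_0(h\mid R_k)\le E_0(\psi_k^h)^2$. Since $R_k$ has the same law under $P_0$ and $P_k$, the event $X_k\in A_k$ contributes at most $BE_k(\psi_k^h)^2$ to the right side. Its complement contributes at most $16\zeta$. Sum over $k$. ∎

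**Lemma 4.** Let the instruments be valid, let $|\mathcal F|\le N$ with $N\ge2$, and let $f^\circ\in\mathcal F$ satisfy $\sup|f-f^\circ|\le\eta$. Then Algorithm 1 satisfies

$$E\,Q(f^\circ-\hat f)\le C\Big(\frac{\log N}{n}+d\eta^2\Big).$$

*Proof.* Fix $f_1,f_2$, and write $\psi_k=\psi_k^{f_2-f_1}$ and $Q=Q(f_2-f_1)$. Since $|Y-f_1(X)|\le3$, each summand of $nT(f_1,f_2)$ is bounded by $5|\psi_k|\le20$. The variances of the summands add up to at most $25nQ$.

Put $t=\log(2N^2/\delta)$. By F1 and a union bound, with probability at least $1-\delta$, all pairs satisfy

$$|T-ET|\le\sqrt{\frac{50Qt}{n}}+\frac{14t}{n}\le\frac Q8+\frac{114t}{n}.$$

By (10), $ET(f_1,f_2)=\sum_kE_k[(f-f_1)\psi_k]-Q/2$. Replacing $f$ by $f^\circ$ changes this by at most $\eta\sqrt{dQ}\le Q/8+2d\eta^2$.

Put $\gamma=114t/n+2d\eta^2$. On the event above, we obtain for all $f_1,f_2$

$$T(f^\circ,f_2)\le\gamma,\qquad T(f_1,f^\circ)\ge\tfrac14Q(f^\circ-f_1)-\gamma.$$

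The second bound uses the last part of (10). By the choice of $\hat f$,

$$T(\hat f,f^\circ)\le\max_{f_2}T(f^\circ,f_2)\le\gamma.$$

Hence $Q(f^\circ-\hat f)\le8\gamma$. The algorithm does not depend on $\delta$, so integrating this tail bound gives the claim. ∎

The last lemma handles unknown treatment mechanisms. It uses a midpoint argument of the kind familiar from displacement convexity [McCann 1997].

**Lemma 5.** Consider two models with additive treatments, with mechanisms $(g,f)$ and $(g',f')$ and noise densities $q$ and $q'$ on $\mathbb R^{d+1}$. Suppose that $-\nabla^2\log q'\succeq\alpha I$. Let $Q$ be formed from the instruments (7) of the first model. Then the observed laws satisfy

$$Q(f-f')\le\Big(32+\frac8\alpha\Big)\sum_{k=1}^d\mathrm{Hel}^2(P_k,P_k').$$

*Proof.* Call a map $u\mapsto u+\phi(u)$ a *shear* if each $\phi_j$ depends only on earlier coordinates. A shear is a bijection, and it preserves Lebesgue measure by Fubini's theorem. The average of two shears is a shear.

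Fix $k$. Given $X_k=t$, let $u\in\mathbb R^d$ be the residuals of the other observed variables, including $Y$, in the first model. This change of coordinates is a shear. The residuals in the second model are $u+\phi_t(u)$, which is again a shear. The last coordinate of $\phi_t$ is $h=f-f'$, evaluated at the treatments determined by $(t,u)$.

In these coordinates, the square roots of the two conditional densities are

$$a(u)=\sqrt{q_{-k}(u)},\qquad a_t(u)=\sqrt{q'_{-k}\big(u+\phi_t(u)\big)}.$$

With $\|\cdot\|_2$ denoting the Lebesgue $L^2$ norm, $\mathrm{Hel}^2(P_k,P_k')=\int\|a-a_t\|_2^2\,d\nu(t)$.

Marginals of log-concave functions are log-concave [Prékopa 1973], so $e^{\alpha|u|^2/2}q'_{-k}(u)$ is log-concave. For any $s$ and $t$, it follows that

$$q'_{-k}\Big(u+\frac{\phi_s(u)+\phi_t(u)}2\Big)\ge a_s(u)\,a_t(u)\exp\Big(\frac\alpha8|\phi_s(u)-\phi_t(u)|^2\Big).$$

The left side integrates to $1$, because its argument is a shear. Let $\Delta$ be the last coordinate of $\phi_s-\phi_t$, so that $|\Delta|\le4$. Using $e^x\ge1+x$, we get

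$$\int a_sa_t\Delta^2\,du\le\frac8\alpha\Big(1-\int a_sa_t\,du\Big)=\frac4\alpha\|a_s-a_t\|_2^2.$$

Comparing $a$ with the smaller of $a_s$ and $a_t$ gives $a^2\le2a_sa_t+2(a-a_s)^2+2(a-a_t)^2$. Therefore

$$\int a^2\Delta^2\,du\le\frac8\alpha\|a_s-a_t\|_2^2+32\|a-a_s\|_2^2+32\|a-a_t\|_2^2.$$

Now average over independent $s,t\sim\nu$. The left side becomes $2E_k(\psi_k^h)^2$. The average of $\|a_s-a_t\|_2^2$ is twice the variance of $a_t$ in $L^2$, so it is at most $2\,\mathrm{Hel}^2(P_k,P_k')$. Summing over $k$ gives the claim. ∎

### A.2 Proof of Theorem 1

**Upper bound.** By Lemmas 2 and 4,

$$E\|\hat f-f^\circ\|^2\le C\kappa\Gamma\Big(\frac{\log N}{n}+d\eta^2\Big).$$

Since $\|f-f^\circ\|\le\eta$, this gives (3). Taking $\eta=0$ and noting that $\|\hat f-f\|^2\le4$ gives the upper bound in (2).

**Lower bound.** We build models in which the later treatments cancel the effect of every intervention except the last one.

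*Step 1: a martingale.* Let $m=\lfloor\log_2N\rfloor$. Split $[0,1/2)$ into equal intervals $J_1,\dots,J_m$, and let $J_0=[1/2,1]$. We define functions $L_k(x_{\le k})$, starting from $L_0=0$.

Let $L_1$ take the values $\pm\sqrt{\rho_1/(1+\rho_1)}$ on the two halves of each $J_j$. For $2\le k<d$, consider the equation

$$(z-L_{k-1})^2=\rho_k(1-z^2). \tag{13}$$

If $\rho_k=0$, set $L_k=L_{k-1}$. Otherwise, since $|L_{k-1}|<1$, the equation has one root in $(-1,L_{k-1})$ and one in $(L_{k-1},1)$. Let $L_k$ take these two values on two intervals of $x_k$, with lengths chosen so that $\int L_k\,dx_k=L_{k-1}$. Finally, let $L_d$ take the values $\pm1$ on two intervals of $x_d$, with $\int L_d\,dx_d=L_{d-1}$.

Under $\mu$ conditioned on $x_1\in J_j$, the sequence $(L_k)$ is a martingale. For $1\le k<d$, we have $|L_k|<1$, and $L_k$ solves (13). Orthogonality of martingale increments gives

$$E(1-L_{k-1}^2)=E(1-L_k^2)+E(L_k-L_{k-1})^2=(1+\rho_k)\,E(1-L_k^2).$$

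Hence, for every $j$,

$$E_\mu\big[1-L_{d-1}^2\mid x_1\in J_j\big]=1/\Gamma. \tag{14}$$

*Step 2: the models.* For $\omega\in\{-1,1\}^m$, let $\omega(x_1)=\omega_j$ on $J_j$ for $j\ge1$, and let $\omega(x_1)=1$ on $J_0$. Let $p$ be the density equal to $1/\kappa$ on $[0,1/2)$ and to $2-1/\kappa$ on $J_0$.

Let $Z$ be a hidden uniform sign. Given $Z$ and the earlier treatments, generate $X_1$ and $X_k$, $k\ge2$, from the densities

$$p(x_1)\big(1+Z\omega(x_1)L_1\big)\qquad\text{and}\qquad\frac{1+Z\omega(x_1)L_k}{1+Z\omega(x_1)L_{k-1}}.$$

Both integrate to one by Step 1. Applying their quantile functions to independent hidden uniform variables puts the model in the form (1).

For $0<\theta\le1/2$, set

$$f_\omega(x)=\theta\,\omega(x_1)L_d(x),\qquad U_Y=\xi-\theta Z.$$

Then $U_Y$ is centered and $|U_Y|\le1$. The class $\mathcal F=\{f_\omega\}$ has at most $N$ elements. With $S=Z\omega(X_1)$, the outcome is

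$$Y=\xi+\theta\,\omega(X_1)\big(L_d(X)-S\big). \tag{15}$$

*Step 3: the observed laws.* The products of the conditional densities telescope. The density of $(X,S)$ is

$$\begin{cases}
\tfrac12\,p(x_1)(1+SL_d)&\text{under }P_0,\\[3pt]
\tfrac12\,p(x_1)(1+SL_{k-1})\dfrac{1+SL_d}{1+SL_k}&\text{under }P_k,\ 1\le k<d,\\[6pt]
\tfrac12\,p(x_1)(1+SL_{d-1})&\text{under }P_d,
\end{cases}$$

except that the factor $p(x_1)$ is absent under $P_1$. None of these densities depends on $\omega$.

Under $P_0,\dots,P_{d-1}$ we have $S=L_d(X)$ almost surely, so $Y=\xi$ by (15). These observed laws therefore carry no information about $\omega$.

*Step 4: overlap.* Under $P_0$, the density of $X$ is $p(x_1)\ge1/\kappa$. Under $P_k$ with $1\le k<d$, the conditional density of $X_{>k}$ given $X_{\le k}$ is $(1+L_dL_{k-1})/(1+L_dL_k)$. Under $\mu$, given $x_{\le k}$, we have $L_d=\pm1$ with probabilities $(1\pm L_k)/2$. By (13), the $\chi^2$-divergence equals

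$$\sum_\pm\frac{1\pm L_k}{2}\cdot\frac{(L_k-L_{k-1})^2}{(1\pm L_k)^2}=\frac{(L_k-L_{k-1})^2}{1-L_k^2}=\rho_k.$$

Thus every model has $(\kappa,\rho)$-overlap.

*Step 5: the last experiment.* Under $P_d$, given $X_{<d}$, the signs $S$ and $L_d(X)$ are independent, each with mean $L_{d-1}$. They differ with probability $(1-L_{d-1}^2)/2$. By (14), for $j\ge1$,

$$P_d\big(X_1\in J_j,\ S\ne L_d(X)\big)=\frac1{4m\kappa\Gamma}.$$

Let $\omega$ and $\omega'$ differ only in coordinate $j$. By (15), their conditional laws of $Y$ given $(X,S)$ differ only on this event, and there by a shift of $4\theta$. By (9) and F2, the squared Hellinger distance between the two complete data laws is at most $4\pi^2n\theta^2/(m\kappa\Gamma)$. Choose

$$\theta^2=\min\Big\{\frac14,\ \frac{m\kappa\Gamma}{16\pi^2n}\Big\}.$$

The total variation is then at most $1/2$.

The restrictions of $f_\omega$ and $f_{\omega'}$ to $\{x_1\in J_j\}$ are at distance $2\theta/\sqrt{2m}$. Draw $\omega$ uniformly, and apply F2 conditionally on its other coordinates. The expected squared error of any estimator on $\{x_1\in J_j\}$ is at least $\theta^2/(8m)$. Summing over $j$ gives a risk of at least $\theta^2/8$. Since $m\ge\frac12\log_2N$, the lower bound in (2) follows. By Step 3, revealing the observed laws under $P_0,\dots,P_{d-1}$ does not affect the argument. ∎

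### A.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* The hypothesis gives $(B,0)$-coverage. By Lemma 3, $\operatorname{Var}_0(f-\hat f)\le B\tau\,Q(f-\hat f)$. Lemma 4 with $\eta=0$ gives the upper bound.

For the lower bound, fix a bounded $h$ with $E_0h=0$ and positive variance. Let $X^\circ$ be the treatments that the unit would receive without intervention. This is a function of the hidden noise. Compare the models

$$f=0,\ \ U_Y=\xi\qquad\text{and}\qquad f=\theta h,\ \ U_Y=\xi-\theta h(X^\circ).$$

Both are admissible when $\theta\sup|h|\le1/2$, and their observational laws agree.

In experiment $k$, the outcomes are $\xi$ and $\xi+\theta(h(X)-h(X^\circ))$. Given $R_k$, the variables $X_k\sim\nu$ and $X_k^\circ\sim q_k(\cdot\mid R_k)$ are independent. Since $\nu\le Bq_k(\cdot\mid R_k)$,

$$E_k\big(h(X)-h(X^\circ)\big)^2\le2B\,E_0\operatorname{Var}_0(h\mid R_k).$$

By (9) and F2, the squared Hellinger distance between the data laws is at most $2\pi^2Bn\theta^2\mathcal D(h)$.

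If $\mathcal D(h)=0$, a fixed $\theta$ shows that the risk does not tend to zero, and the claim holds. Otherwise take $\theta^2=1/(8\pi^2Bn\mathcal D(h))$, which is admissible for large $n$. Then F2 gives

$$\mathfrak R_0(n,2)\ge\frac{\theta^2\operatorname{Var}_0(h)}{16}=\frac{\operatorname{Var}_0(h)}{128\pi^2Bn\,\mathcal D(h)}.$$

Multiply by $n$, take the limit inferior, and then take the supremum over $h$. ∎

*Proof of Theorem 3.* Let a model in $\mathcal M$ have laws $P_k'$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that this model has likelihood at least that of the true model is at most

$$\prod_{k=1}^d\Big(1-\tfrac12\mathrm{Hel}^2(P_k,P_k')\Big)^n\le\exp\Big(-\frac n2\sum_k\mathrm{Hel}^2(P_k,P_k')\Big).$$

By a union bound, with probability at least $1-\delta$, the selected model satisfies $\sum_k\mathrm{Hel}^2(P_k,\hat P_k)\le2\log(N/\delta)/n$. Lemma 5 then gives

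$$Q(f-\hat f)\le16\Big(4+\frac1\alpha\Big)\frac{\log(N/\delta)}{n}.$$

Next apply F3 on $\mathbb R^{d+1}$ to a function of $(U_1,\dots,U_d)$. The term for $U_Y$ vanishes. Removing $U_Y$ from the conditioning can only increase the other terms. Hence $\tau\le\beta/\alpha$, and Lemma 3 gives (5). ∎

### A.4 Proofs of the Corollaries and Proposition 1

*Proof of Corollary 1.* The Hölder ball has an $\eta$-net in the supremum norm with $\log N=O(\eta^{-d/s})$ [Kolmogorov and Tikhomirov 1959]. Taking $\eta=n^{-s/(2s+d)}$ in (3) gives the upper bound.

For the lower bound, take independent uniform treatments and $U_Y=\xi$. Divide the cube into $\ell^d$ equal cells. On each cell, place a smooth bump of height proportional to $\ell^{-s}$ with an arbitrary sign. A small enough constant of proportionality keeps all these functions in the Hölder ball. By (9), changing one sign changes the data law by $O(n\ell^{-2s-d})$ in squared Hellinger distance. Take $\ell$ of order $n^{1/(2s+d)}$ and large enough that this is at most $1/4$. Applying F2 cell by cell, as in Step 5, gives a risk of order at least $\ell^{-2s}$. ∎

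*Proof of Corollary 2.* Let $h=f-\hat f$. Since $D_l\hat f=\hat b_l$,

$$Y-\sum_{l>k}\hat b_l(X)=M_kf+(h-M_kh)+U_Y.$$

Thus $m_k=M_kf+e_k+E_0[U_Y\mid X_{<k}]$, with $e_k$ as in (12). By (11), this identity also holds $\mu$-almost everywhere.

The last term is zero for $k=1$, and $D_k$ removes it for $k\ge2$. Hence $D_kh=D_k(m_k-\hat m_k)-D_ke_k$. Since $D_k$ is an orthogonal projection, (12) gives

$$\|D_kh\|\le\|m_k-\hat m_k\|+\sqrt{\rho_k}\,\|h-M_kh\|.$$

Lemma 1 and (11) give (4). ∎

*Proof of Corollary 3.* For every admissible covariance, the Gaussian tail bound gives $P_0(|X_k|>A)\le1/(dn)$. The conditional variance of $X_k$ given $R_k$ is at least $1/\beta$, so its conditional density is at most $\sqrt{\beta/(2\pi)}$. Hence $\nu$ has $(A\sqrt\beta,\,1/(dn))$-coverage.

By Pinsker's inequality, admissible covariances within Frobenius distance $\epsilon$ give noise laws within total variation $K\epsilon$, where $K$ depends only on $\alpha$ and $\beta$. Take an $\epsilon$-net of the admissible covariances with $\epsilon=\delta/(2Kdn)$. The logarithm of its size is $O_{\alpha,\beta}(d^2\log(dn/\delta))$.

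Replace the true covariance by its nearest net point. This changes the law of the experimental data by at most $\delta/2$ in total variation, and it changes the loss of each candidate by $O(1/n)$. Now apply Theorem 3 to the rounded model with failure probability $\delta/2$. ∎

*Proof of Proposition 1.* We have $E[Z\operatorname{sign}X_k]=P(|\varepsilon_k|<1)>2/3$. By Hoeffding's inequality, the natural treatments of a unit satisfy $Z\sum_k\operatorname{sign}X_k>d/3$ except with probability $e^{-d/18}$.

Changing at most $d/6$ treatments changes this sum by at most $d/3$. On the event above, the majority vote therefore equals $Z$ after every permitted intervention.

Run the procedure in both models with the same hidden variables and the same internal randomness. By a union bound, the two runs coincide with probability at least $1/2$. The two response functions differ by the majority vote, which has variance $1$ under $P_0$. Applying F2 with $a=1/2$ gives the claim. ∎
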